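# The smoothed complexity of Douglas–Rachford splitting for optimal transport with uniform marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor and for every constant stepsize $\rho$, the smoothed complexity of Douglas–Rachford splitting for optimal transport between two uniform measures on $n$ points. Suppose that the costs are independent, lie in $[0,1]$, and have densities at most $\phi$. With any fixed confidence, the iterates stay within rounding distance of the optimal plan after $\tilde O(n^3\rho+n\phi/\rho)$ steps. For each $\phi\ge16$, a single cost distribution forces this many steps at every stepsize. In that range the complexity at the best stepsize is therefore $\tilde\Theta(n^2\sqrt\phi)$. For i.i.d. uniform costs and the customary stepsize $1/n$, it is $\tilde\Theta(n^2)$. The upper bound comes from a deterministic estimate in terms of the minimum cycle mean of the residual graph.

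## 1. Introduction

Douglas–Rachford (DR) splitting solves optimal transport (OT) problems using only entrywise operations and row and column sums, which makes it well suited to GPUs [13, 15]. Lindbäck and Johansson [12] showed that, once the optimal support has been identified, its rate is determined by a Laplacian of the support graph. Without regularization, this rate does not depend on the stepsize. The stepsize matters only before identification, and their analysis does not bound the length of that phase. Two questions remain: how many iterations does DR need to find the optimal plan, and which stepsize minimizes that number?

We answer both for uniform marginals of equal size, in the standard smoothed model of combinatorial optimization. The bounds match up to a factor $\log n$ at every stepsize. For a constant density bound $\phi\ge16$, they show that the default stepsize of [13] is optimal in this model up to that factor. They also show that relaxation, averaging, Halpern anchoring and restarts, with schedules fixed in advance, cannot approach the fixed points faster by more than that factor. For other rational marginals we prove an upper bound only.

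**Related work.** The local theory of DR is developed in [4, 11, 12]. A global linear rate for OT appears in [15], with constants that are not explicit. Sharpness arguments generally give bounds that are quadratic in a condition number for last iterates and linear with restarts [3]. For restarted PDHG on OT and on totally unimodular programs, the bounds in [10, 14] grow linearly with the resolution of the data, and the one in [14] has a factor $(m+n)^{3.5}$. Cole et al. [7] avoid this dependence with a different algorithm that fixes variables.

Xiong gives explicit bounds for restarted PDHG when the primal and dual solutions are both unique [20], and applies them to random constraint matrices [21]. In our setting the constraint matrix is fixed and the dual solution is not unique.

Smoothed analysis was introduced in [17], and we use the model of Beier and Vöcking [5]. The closest result in this model is that of Brunsch et al. [6] on belief propagation for matching. Their upper and lower tail bounds differ by a factor of the number of edges.

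The growth constants that we use also occur in the analysis of belief propagation [16] and of exact regularization [9]. The idea of combining a duality gap with a squared residual appears in [8]. Our proof of Proposition 6 i) adapts Ta-Shma's proof of the isolation lemma [18].

## 2. Splitting methods and smoothed OT

Let $m,n\ge2$, and let $p\in\mathbb R^m$ and $q\in\mathbb R^n$ be positive probability vectors. Write $\bar{\mathcal T}=\{\gamma:\gamma1_n=p,\ \gamma^\top1_m=q\}$ and $\mathcal T=\bar{\mathcal T}\cap\mathbb R_+^{m\times n}$. For a cost matrix $C\ge0$, we consider

$$\underset{\gamma\in\mathcal T}{\text{minimize}}\quad\langle C,\gamma\rangle.\tag{1}$$

We assume that the solution $\gamma^\star$ is unique, which holds almost surely in all our random models. In the *assignment case*, $m=n$ and $p=q=1_n/n$, so $n\gamma^\star$ is a permutation matrix. The Frobenius norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_\infty$, and $u\oplus v$ has entries $u_i+v_j$.

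**Douglas–Rachford splitting.** With stepsize $\rho>0$, the method is

$$\gamma_k=[y_k-\rho C]_+,\qquad y_{k+1}=Ty_k:=y_k+P_{\bar{\mathcal T}}(2\gamma_k-y_k)-\gamma_k.\tag{2}$$

Both $T$ and $R=2T-\mathrm{Id}$ are nonexpansive. Unless stated otherwise, $y_0$ does not depend on $C$ or $\rho$ and satisfies $\|y_0\|\le\|p\|$. This covers $y_0=0$ and every fixed plan in $\mathcal T$.

Let $N_\rho(\varepsilon)$ be the least $N$ such that $\|\gamma_k-\gamma^\star\|\le\varepsilon$ for all $k\ge N$. In the assignment case we write $N_\rho=N_\rho(1/(3n))$. From iteration $N_\rho$ on, rounding the entries of $n\gamma_k$ gives the optimal permutation.

**Definition 1** *A random cost matrix is $\phi$-smooth if its entries are independent, take values in $[0,1]$, and have densities bounded by $\phi$.*

The densities may differ between entries. Taking $\phi=1$ gives i.i.d. uniform costs, while large $\phi$ allows small perturbations of arbitrary instances.

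**Global guarantees.** Our main result is the following. All proofs are in the appendices.

**Theorem 2** *Consider the assignment case. For each $\delta\in(0,1)$ there are $c_\delta>0$ and $n_\delta$ such that the following hold.*

*i) For every $\phi$-smooth $C$, with probability at least $1-\delta$, simultaneously for all $\rho>0$ and $\varepsilon\in(0,1/2]$,*

$$N_\rho(\varepsilon)=O\Big(n^3\rho+\frac{n\phi\log n}{\delta\rho}+n^2\log\frac1\varepsilon\Big),$$

*with an absolute constant. In particular, $N_\rho=O\big((n^3\rho+n\phi/\rho)\,\delta^{-1}\log n\big)$.*

*ii) For every $\phi\ge16$ and $n\ge n_\delta$, there is a $\phi$-smooth $C$ such that, for each $\rho>0$, with probability at least $1-\delta$,*

$$N_\rho\ge c_\delta\Big(n^3\rho+\frac{n\phi}{\rho}\Big).$$

*iii) If also $\phi\le e^{\sqrt n}$, the same $C$ satisfies, with probability at least $1-\delta$,*

$$\inf_{\rho>0}N_\rho\ge\frac{n^2}{400}\sqrt{\frac{\phi}{\log(n\phi)}}.$$

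*iv) Measure the error by $\operatorname{dist}(y_k,\operatorname{Fix}T)$ instead of $\|\gamma_k-\gamma^\star\|$. Then i) still holds. Moreover, ii) holds for every scheme in which $y_{k+1}$ is a convex combination of $y_0,Ry_0,\dots,y_k,Ry_k$ with coefficients that do not depend on $C$.*

Part iii) allows the stepsize to be chosen after the costs have been seen. The lower bound for small stepsizes needs no adversary, which gives a sharp average-case result.

**Corollary 3** *In the assignment case, let the costs be i.i.d. uniform on $[0,1]$ and let $\rho\le1/n$. For fixed $\delta$ and large $n$, with probability at least $1-\delta$, the number $N_\rho$ is both $\Omega(n/\rho)$ and $O(n\log n/\rho)$.*

At $\rho=1/n$, finding the solution thus takes about $n^2$ iterations. By comparison, the local rate $(1-1/n)^{1/2}$ of [12] gains one digit every $O(n)$ iterations.

## 3. Graph characterization of global convergence

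In the assignment case, relabel the columns so that $\gamma^\star=I/n$. Contracting the matched edges of the residual graph gives the complete digraph on $[n]$, with length $C_{ij}-C_{ii}$ on the arc $i\to j$. Its minimum cycle mean is

$$\mu=\min_{\text{directed cycles }\mathcal C}\ \frac1{|\mathcal C|}\sum_{(i,j)\in\mathcal C}(C_{ij}-C_{ii})>0.$$

For general marginals we use

$$\sigma=\inf_{\gamma\in\mathcal T\setminus\{\gamma^\star\}}\frac{\langle C,\gamma-\gamma^\star\rangle}{\|\gamma-\gamma^\star\|^2}>0,\qquad \nu=\min\{\gamma^\star_{ij}:\gamma^\star_{ij}>0\}.$$

Let $E_k=\operatorname{dist}(y_k,\operatorname{Fix}T)$. This sequence is nonincreasing and bounds $\|\gamma_k-\gamma^\star\|$.

**Theorem 4** *Let $y_0$ be arbitrary and $\varepsilon\in(0,1/2]$. In the assignment case, $E_k\le\varepsilon$ after*

$$O\Big(n^2E_0+\frac{\log n}{n\rho\mu}+n^2\log\frac1\varepsilon\Big)\tag{3}$$

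*iterations. For general marginals, $E_k\le\varepsilon$ after*

$$O\Big(\frac{\sqrt{mn}\,E_0}{\nu}+\Big(mn(m+n)+\frac1{\rho\sigma}\Big)\log\Big(2+\frac{E_0}\varepsilon\Big)\Big)\tag{4}$$

*iterations. The constants are absolute. If $\|y_0\|\le\|p\|$, then $E_0\le2\|p\|+\rho\sqrt{mn}\,\|C\|_\infty$.*

The theorem concerns the last iterate and needs no strict complementarity. It also has a worst-case consequence. If an assignment problem has a unique solution and its costs are multiples of $1/\Gamma$ in $[0,1]$, then $\mu\ge1/(n\Gamma)$. The stepsize $\rho=\sqrt{\Gamma/n^3}$ then gives $N_\rho=\tilde O(n^{3/2}\sqrt\Gamma+n^2)$.

The cycle term in (3) is needed on every instance, up to its logarithm.

**Proposition 5** *For every assignment instance and every $\rho>0$, some starting point with $E_0\le\sqrt{2/n}+\rho\mu\sqrt n$ has $N_\rho\ge1/(n\rho\mu)$.*

Noise in the costs keeps $\mu$ and $\sigma$ away from zero.

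**Proposition 6** *Let $C$ be $\phi$-smooth.*

*i) In the assignment case, $\Pr(\mu<t)\le n^2\phi t$ for all $t>0$.*

*ii) For any marginals, $1/\sigma=O\big(\phi\min(m,n)\,\delta^{-1}\log(mn/\delta)\big)$ with probability at least $1-\delta$.*

If the marginals are multiples of $1/Q$, then $\nu\ge1/Q$, and (4) gives a smoothed bound. For example, uniform marginals with $m\le n$ and $\rho=1/n$ require at most $\tilde O(n^3+n^2\phi/\delta)$ iterations.

**Obstructions to large and small stepsizes.** Large stepsizes are slowed down by a nearly balanced cut. For $n\ge3$, put $h=\lfloor n/2\rfloor$ and

$$\mathcal B=\big(\{1,\dots,h+1\}\times\{1,\dots,h\}\big)\cup\big(\{h+2,\dots,n\}\times\{h+1,\dots,n\}\big).$$

Every permutation uses an entry outside these two blocks.

**Proposition 7** *In the assignment case, suppose that $C_{ij}\le1/16$ on $\mathcal B$ and $C_{ij}\ge15/16$ outside $\mathcal B$. Then $N_\rho\ge n^3\rho/48-n^{3/2}$ for all $\rho>0$.*

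With a small stepsize, the iterates depend too weakly on the costs to separate nearly tied permutations. Let $U$ have i.i.d. uniform entries on $[0,1]$. In the *two-cluster model*, $C_{ij}=U_{ij}/\phi$ on $\mathcal B$ and $C_{ij}=1-1/\phi+U_{ij}/\phi$ elsewhere. This model is $\phi$-smooth.

**Proposition 8** *In the assignment case, let $C$ follow the two-cluster model, or let $C=U$ and $\phi=1$. For $\rho>0$ and $0<\lambda\le n$,*

$$\Pr\Big(N_\rho+1\ge\frac{n\phi}{5\lambda\rho}\Big)\ge(1-e^{-\lambda/40})(1-o(1))-\frac\lambda n,$$

*where the $o(1)$ term depends only on $n$.*

For large $n$ and $\lambda\le1$, the right-hand side is at least $\lambda/100$. The factor $1/\delta$ in Theorem 2 i) is therefore necessary, and $N_\rho$ has infinite expectation in these models.

The lower bounds also apply to the exact identification time of [12]. Suppose that $\gamma_k$ has the support of $\gamma^\star$ for all $k\ge K$. The error then follows the linear DR iteration for two subspaces, so $\|\gamma_{K+j}-\gamma^\star\|\le(1-1/n)^{j/2}E_0$ by [4] and [12, Corollary 8]. Hence $K\ge N_\rho-O(n\log(2+nE_0))$.

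**Point clouds.** The exponent $2$ at the default stepsize also holds in a geometric model, where the costs are dependent.

**Corollary 9** *Fix $d\ge4$ and $\delta\in(0,1)$. Obtain $X_1,\dots,X_n,Y_1,\dots,Y_n$ from arbitrary points in the unit ball of $\mathbb R^d$ by adding independent $\mathcal N(0,s^2I)$ noise, with $s=1/\log n$. Take uniform marginals, $C_{ij}=|X_i-Y_j|^2$ and $\rho=\Theta(1/n)$. Then $N_\rho=O(n^2\log^4n)$ with probability at least $1-\delta-o(1)$. For some choice of the unperturbed points, $N_\rho=\Omega(n^2)$ with probability $1-o(1)$.*

## 4. Conclusions and future outlook

On assignment problems, cycles of small mean length limit DR at small stepsizes, and nearly balanced cuts limit it at large ones. In the smoothed model these two effects account for the whole iteration count up to a logarithm, and they balance at $\rho=\sqrt\phi/n$.

Several questions remain open. Our upper bounds concern identification by rounding, and do not bound the time at which every entry outside the optimal support vanishes. We have not shown that (4) is tight, or that the coefficient $n^2$ of $\log(1/\varepsilon)$ in (3) is. For i.i.d. costs, stepsizes above $1/n$ may be faster, and the best one is unknown.

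## Appendix A. Global convergence—Proof of Theorem 4

Let $P$ be the orthogonal projection onto $\{\gamma:\gamma1_n=0,\ \gamma^\top1_m=0\}$. Then $\Pi=\mathrm{Id}-P$ projects onto the matrices $u\oplus v$. Put $z_k=y_k-\rho C$ and $s_k=[-z_k]_+$, so that $z_k=\gamma_k-s_k$ and $\langle\gamma_k,s_k\rangle=0$. The update (2) becomes

$$z_{k+1}=z_k-\Pi(\gamma_k-\gamma^\star)+P(s_k-\rho C).\tag{5}$$

By complementary slackness, its fixed points are the matrices $\gamma^\star-s$ with $s$ in

$$S=\{s\ge0:\ Ps=\rho PC,\ \langle s,\gamma^\star\rangle=0\}.$$

For $s^\star\in S$, put $\xi_k=\gamma_k-\gamma^\star$, $\zeta_k=s_k-s^\star$ and $e_k=\xi_k-\zeta_k$. Then

$$e_{k+1}=e_k-\Pi\xi_k+P\zeta_k=P\xi_k-\Pi\zeta_k.\tag{6}$$

Expanding the squared norms gives

$$\|e_k\|^2-\|e_{k+1}\|^2=\|\Pi\xi_k\|^2+\|P\zeta_k\|^2+2\langle s^\star,\gamma_k\rangle+2\langle s_k,\gamma^\star\rangle.\tag{7}$$

Every term on the right is nonnegative.

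Consider a window of $K$ steps, indexed from $0$. Choose $s^\star$ so that $\|e_0\|=E_0=:E$, and assume $E>0$. Put $\Delta=E^2-E_K^2\in[0,E^2]$. For $0\le k\le K$ we have $E^2-\Delta\le\|e_k\|^2\le E^2$ and $\|\xi_k\|\le E$. A bar denotes the average over $0\le k<K$. Summing (7) and (6) gives

$$\sum_{k<K}\|\Pi\xi_k\|^2+2K\langle s^\star,\bar\gamma\rangle+2K\langle\bar s,\gamma^\star\rangle\le\Delta,\qquad \|\Pi\bar\xi\|,\ \|P\bar\zeta\|\le\frac{2E}K.\tag{8}$$

Define

$$\beta^2=\frac1K\sum_{k<K}\|\xi_k\|^2,\qquad\omega=\inf_{s\in S}\|\Pi(s-\bar s)\|.$$

The next lemma shows that only the *average* of the dual iterates has to be controlled. Its infeasibility is of order $1/K$, whereas (7) gives only $1/\sqrt K$ for individual iterates.

**Lemma 10** *We have $E\le\frac52\sqrt\Delta+3\beta+\omega$.*

**Proof** Put $a_k=\Pi e_k$, $b_k=Pe_k$ and $\hat a=K^{-1}\sum_{k=1}^Ka_k$. By (6),

$$\Pi\xi_k=a_k-a_{k+1},\quad\Pi\zeta_k=-a_{k+1},\quad P\xi_k=b_{k+1},\quad P\zeta_k=b_{k+1}-b_k.$$

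Since $\langle s_j,\gamma_k\rangle\ge0$, we have $\langle\zeta_j,\xi_k\rangle\ge-\langle s^\star,\gamma_k\rangle-\langle s_j,\gamma^\star\rangle$. Sum this over $j<k$, use (8), and telescope the $P$ and $\Pi$ parts separately:

$$-\frac{K\Delta}2\le\sum_{0\le j<k<K}\langle\zeta_j,\xi_k\rangle=\sum_{k<K}\langle b_k-b_0,b_{k+1}\rangle-\sum_{k=1}^K\|a_k\|^2+K\langle\hat a,a_K\rangle.$$

Hence $K^{-1}\sum_{k=1}^K\|a_k\|^2\le\Delta/2+2E\beta+E\|\hat a\|$. Also, $K^{-1}\sum_{k=1}^K\|b_k\|^2\le\beta^2\le E\beta$. Adding the two bounds gives

$$E^2-\Delta\le\Delta/2+3E\beta+E\|\hat a\|.\tag{9}$$

For $s\in S$, let $w=s-s^\star$, so that $w=\Pi w$. Then $\|e_k+w\|^2\ge E_k^2\ge E^2-\Delta$. Averaging over $1\le k\le K$ gives

$$E^2-\Delta\le E^2+\|\hat a+w\|^2-\|\hat a\|^2.$$

Since $\hat a+w=\Pi(s-\bar s)$, it follows that $\|\hat a\|\le\sqrt\Delta+\omega$. Substitute this into (9), use $\Delta\le E\sqrt\Delta$, and divide by $E$. ■

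**Lemma 11** *We have $\omega\le\sqrt{mn}\,L$, where $L=\dfrac{\Delta}{2K\nu}+\dfrac{2\sqrt{m+n}\,E}K$.*

**Proof** Put $t=\bar s-P\bar\zeta$, so that $Pt=\rho PC$. Form a digraph on $[m]\sqcup[n]$ with an arc $i\to j$ of length $t_{ij}$ for every $(i,j)$, and an arc $j\to i$ of length $-t_{ij}$ whenever $\gamma^\star_{ij}>0$. Since $t-s^\star$ has the form $u\oplus v$, each cycle has the same length as it would under $s^\star$. That length is nonnegative.

A simple path uses fewer than $m+n$ entries, each at most once. By (8), its length is at least

$$-\sum_{\gamma^\star_{ij}>0}\bar s_{ij}-\sqrt{m+n}\,\|P\bar\zeta\|\ge-L.$$

Let $\pi(x)\in[-L,0]$ be the least length of a path ending at the node $x$, the empty path included. The shortest-path inequalities show that $s_{ij}=t_{ij}+\pi(i)-\pi(j)$ is nonnegative and vanishes on the support of $\gamma^\star$. Thus $s\in S$, and $\|\Pi(s-\bar s)\|=\|s-t\|\le\sqrt{mn}\,L$. ■

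**Lemma 12** *For general marginals,*

$$\beta^2\le\frac\Delta K\Big(2mn(m+n)+\frac1{\rho\sigma}\Big).$$

*In the assignment case, with $\theta=\min(1/n,E)$,*

$$\beta^2\le\frac{n\Delta}K+\frac{4n^2E^2}K+\min\Big(\frac{\theta\Delta}{K\rho\mu},\ \frac2n\Big).$$

**Proof** We use flow decomposition [1]. Every nonnegative flow is a nonnegative combination of directed cycles and simple directed paths, in which the total path weight is half the $\ell_1$-norm of the divergence. Note also that $\xi$ and $\Pi\xi$ have the same row sums $r$ and column sums $c$. Therefore $\|r\|^2\le n\|\Pi\xi\|^2$, and both $\|r\|_1$ and $\|c\|_1$ are at most $\sqrt{mn}\,\|\Pi\xi\|$.

For the first bound, view $\xi_k$ as a bipartite flow, with each entry oriented by its sign. Decompose it as $\xi^{\rm cyc}+\xi^{\rm path}$. Then $\|\xi^{\rm path}\|\le\sqrt{mn(m+n)}\,\|\Pi\xi_k\|$.

The matrix $\gamma^\star+\xi^{\rm cyc}$ has marginals $p,q$ and lies entrywise between $\gamma^\star$ and $\gamma_k$. It therefore belongs to $\mathcal T$, and

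$$\rho\sigma\|\xi^{\rm cyc}\|^2\le\rho\langle C,\xi^{\rm cyc}\rangle=\langle s^\star,\xi^{\rm cyc}\rangle\le\langle s^\star,\gamma_k\rangle.$$

Now average $\|\xi_k\|^2\le2\|\xi^{\rm cyc}\|^2+2\|\xi^{\rm path}\|^2$ over $k$ and apply (8).

For the second bound, we average before decomposing. Let $r_i$ be the $i$th row sum of $\xi_k$, and let $d_i=\sum_{j\ne i}(\gamma_k)_{ij}$. Then $d_i-r_i=-(\xi_k)_{ii}\le\theta$, so the squared norm of row $i$ is at most

$$(r_i-d_i)^2+d_i^2=r_i^2+2d_i(d_i-r_i)\le r_i^2+2\theta d_i.$$

Summing over $i$ and averaging over $k$ gives $\beta^2\le n\Delta/K+2\theta W$, where $W=\sum_{i\ne j}\bar\gamma_{ij}$.

The off-diagonal part of $\bar\gamma$ is a nonnegative flow on $[n]$. Its divergence is the difference between the row and column sums of $\bar\xi$. By (8), its paths have total weight at most $2nE/K$, so they contribute at most $2n^2E/K$ to $W$. A cycle with $\ell$ arcs has $s^\star$-length at least $\rho\mu\ell$, so the cycles contribute at most $\langle s^\star,\bar\gamma\rangle/(\rho\mu)\le\Delta/(2K\rho\mu)$.

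In addition, $W$ is at most the total mass of $\bar\gamma$, which is at most $1+2nE/K$. Hence

$$W\le\frac{2n^2E}K+\min\Big(\frac{\Delta}{2K\rho\mu},1\Big),$$

and the claim follows. ■

**Contraction over a window.** Let $A=10^4$. For general marginals and for the assignment case, respectively, take

$$K=\Big\lceil A\Big(mn(m+n)+\frac{\sqrt{mn}\,E}\nu+\frac1{\rho\sigma}\Big)\Big\rceil,\qquad K=\Big\lceil A\Big(n^2+n^2E+\frac{\theta}{\rho\mu}\mathbf 1_{\{E<100/\sqrt n\}}\Big)\Big\rceil.$$

Lemmas 11 and 12 then give $\omega\le4E/A$ and $\beta^2\le7E^2/A$. When $E\ge100/\sqrt n$, the second bound uses $2/n\le2E^2/A$. Thus $3\beta+\omega\le E/10$, and Lemma 10 gives $\Delta\ge E^2/8$. In other words, $E_K^2\le\frac78E^2$.

Apply this to consecutive windows. At most $O(\log(2+E_0/\varepsilon))$ of them are needed, and their initial errors sum to $O(E_0)$. This proves (4).

In the assignment case, only $O(\log n)$ windows start with $1/n\le E<100/\sqrt n$. Over the windows with $E<1/n$, the values of $\theta$ sum to $O(1/n)$. Since $\log(2+E_0/\varepsilon)=O(E_0+\log(1/\varepsilon))$, we obtain (3).

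**The initial distance.** Suppose that the costs lie in $[0,\eta]$. Because the marginals are positive, optimal potentials satisfy $v_j=\min_i(C_{ij}-u_i)$ and $u_i=\min_j(C_{ij}-v_j)$. Normalizing so that $\max_jv_j=0$ gives

$$0\le u_i\le\eta,\qquad-\eta\le v_j\le0.\tag{10}$$

The matrix $\gamma^\star+\rho\,u\oplus v$ is a fixed point of $T$, and $\|\gamma^\star\|\le\|p\|$. This gives the stated bound on $E_0$. ■

## Appendix B. Random costs—Proof of Proposition 6

**Part i).** We may assume $\phi t<1$. Write $C_e=Q_e(U_e)$, where the $U_e$ are independent and uniform on $(0,1)$ and $Q_e$ is a quantile function. The density bound gives $Q_e(x)-Q_e(x')\ge(x-x')/\phi$ for $x>x'$.

Let $M(U)$ be the optimal permutation matrix. On the set where it is unique and every $U_e$ exceeds $\phi t$, consider the map $U\mapsto U-\phi tM(U)$. It lowers each matched cost by at least $t$ and leaves the other costs unchanged. At the image point, the same permutation is therefore uniquely optimal, and $\mu\ge t$.

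The permutation can be read off from the image, so the map is injective. It is also a piecewise translation. Thus $\Pr(\mu\ge t)\ge(1-\phi t)^{n^2}\ge1-n^2\phi t$.

**Part ii).** Let $F(C)=\min_{\gamma\in\mathcal T}\langle C,\gamma\rangle$, defined for all real matrices $C$. Fix all costs except the one at $e=(i,j)$. As a function of $C_e$, $F$ is concave, with slopes in $[0,w_e]$, where $w_e=\min(p_i,q_j)$. Its negative second derivative is a measure $\kappa_e$ of mass at most $w_e$. This measure is nonzero, because $\gamma_e$ is not constant on $\mathcal T$. Put

$$H_e=\sup_{r>0}\frac{\kappa_e([C_e-r,C_e+r])}r,\qquad H=\sum_eH_e.$$

The one-dimensional Hardy–Littlewood inequality bounds the Lebesgue measure of $\{C_e:H_e>x\}$ by $4w_e/x$. Hence $\Pr(H_e>x)\le4\phi w_e/x$.

Let $B=4\phi\min(m,n)$, which is at least $4\phi\sum_ew_e$. With probability at least $1-\delta/2$, no $H_e$ exceeds $2B/\delta$. Integrating the tail bounds from $B/(mn)$ to $2B/\delta$ gives

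$$\sum_e\mathbb E\min(H_e,2B/\delta)\le B\big(1+\log(2mn/\delta)\big).$$

By Markov's inequality, $H=O(B\delta^{-1}\log(mn/\delta))$ with probability at least $1-\delta$.

It remains to show that $\sigma\ge1/(2H)$. The function $D(Z)=F(C)+\langle\gamma^\star,Z\rangle-F(C+Z)$ is convex. On the coordinate matrices $\mathbf e_e$ it satisfies $D(x\mathbf e_e)\le H_ex^2/2$. Jensen's inequality gives

$$D(Z)\le\sum_e\frac{H_e}H\,D\Big(\frac{HZ_e}{H_e}\mathbf e_e\Big)\le\frac H2\|Z\|^2.$$

For $\gamma\in\mathcal T$ we have $F(C+Z)\le\langle C+Z,\gamma\rangle$, and so

$$\langle C,\gamma-\gamma^\star\rangle\ge-\langle Z,\gamma-\gamma^\star\rangle-\frac H2\|Z\|^2.$$

Taking $Z=(\gamma^\star-\gamma)/H$ completes the proof. ■

## Appendix C. Slow cycles and slow cuts—Proofs of Propositions 5 and 7

**Proposition 5.** The lengths $C_{ij}-C_{ii}-\mu$ admit no negative cycle. Hence there are potentials $\pi$ such that $s_{ij}=\rho(C_{ij}-C_{ii}+\pi_i-\pi_j)$ is at least $\rho\mu$ for $i\ne j$. Then $s\in S$, and $s$ equals $\rho\mu$ on the $\ell\ge2$ arcs of a minimum mean cycle.

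Let $s'$ be $s$ with these entries set to zero. Let $\gamma'$ be the plan obtained from $\gamma^\star$ by switching along the cycle. Start from $z_0=\gamma'-s'$, which satisfies the stated bound on $E_0$.

By (5), $\|z_1-z_0\|=\|P(s'-s)\|\le\rho\mu\sqrt\ell$. Since $T$ is nonexpansive, later steps are no longer, so $\|\gamma_k-\gamma'\|\le k\rho\mu\sqrt\ell$. As $\|\gamma'-\gamma^\star\|=\sqrt{2\ell}/n$, we conclude that

$$N_\rho\,\rho\mu\sqrt\ell\ge\frac{\sqrt{2\ell}-1/3}n\ge\frac{\sqrt\ell}n.\qquad■$$

**Proposition 7.** We compare the iterates with the solution of a nearby problem in which no mass crosses the cut. Keep the row marginals $1/n$. Give each of the first $h$ columns mass $(h+1)/(hn)$, and each other column mass $(n-h-1)/((n-h)n)$.

Solve the two blocks of $\mathcal B$ separately. This gives a plan $\gamma'$ supported on $\mathcal B$, and potentials satisfying (10) with $\eta=1/16$. The matrix $s'=\rho(C-u\oplus v)$ is nonnegative, is orthogonal to $\gamma'$, and is at least $7\rho/8$ outside $\mathcal B$.

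The matrix $\gamma'-\gamma^\star$ has zero row sums, and its column sums $c$ satisfy

$$\|c\|^2=\frac1{n^2}\Big(\frac1h+\frac1{n-h}\Big)\le\frac5{n^3}.$$

Thus $g=\Pi(\gamma'-\gamma^\star)=1_nc^\top/n$ has norm at most $3/n^2$. With $z'=\gamma'-s'$, equation (5) gives

$$z_{k+1}-z'=P(\gamma_k-\gamma')-\Pi(s_k-s')-g.$$

Put $d_k=\|z_k-z'\|$. The expansion used for (7) yields

$$d_{k+1}\le\big(d_k^2-2\langle s',\gamma_k\rangle\big)^{1/2}+\frac3{n^2}.\tag{11}$$

For $k\ge N_\rho$, the matrix $\gamma_k$ has an entry of size at least $2/(3n)$ outside $\mathcal B$, so $\langle s',\gamma_k\rangle\ge\rho/(2n)$. If also $d_k\le\rho n/8$, then

$$d_{k+1}\le d_k-\frac{\rho}{2nd_k}+\frac3{n^2}\le d_k-\frac1{n^2}.$$

This decrease would then continue forever, which is impossible. Hence $d_{N_\rho}>\rho n/8$.

On the other hand, $d_0=\|y_0-\gamma'-\rho\,u\oplus v\|\le2/\sqrt n+\rho n/16$, and (11) gives $d_k\le d_0+3k/n^2$. Therefore $N_\rho\ge n^3\rho/48-n^{3/2}$. ■

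## Appendix D. A volume bound—Proof of Proposition 8

In both models, $C=C^0+U/\phi$ with $C^0$ fixed. Let $M$ be the set of entries of the optimal permutation, and define the events

$$G=\Big\{\sum_{e\in M}U_e\le5\Big\},\qquad V_t=\Big\{\max_{e\in M}U_e>1-t\Big\}.$$

The optimal value of an assignment problem with i.i.d. uniform costs, summed over the matched entries, tends to $\pi^2/6$ in probability [2, 19]. Hence $\Pr(G)\to1$ when $C=U$.

In the two-cluster model, compare $M$ with the permutation that uses $(h+1,h+1)$ and is optimal on each of $\{1,\dots,h\}^2$ and $\{h+2,\dots,n\}^2$. This permutation has the fewest possible entries outside $\mathcal B$. Therefore $\sum_{e\in M}U_e\le1+\pi^2/3+o(1)$ with probability $1-o(1)$. Again $\Pr(G)\to1$, uniformly in $\phi$.

Given the other entries, the event $e\in M$ is decreasing in $U_e$. So $\Pr(e\in M,\ U_e>1-t)\le t\Pr(e\in M)$, and summing over $e$ gives $\Pr(V_t)\le nt$.

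The next lemma applies to any algorithm whose output is Lipschitz in the costs.

**Lemma 13** *Let $f$ be an $L$-Lipschitz map from cost matrices to $\mathbb R^{n\times n}$. Let $0<t\le1/n$ satisfy $t<\phi/(5nL)$, and put*

$$\mathcal A=\Big\{\|f(C)-\gamma^\star\|_\infty\le\frac2{5n}\Big\}\setminus V_t,\qquad J=e^{n^2t/40}.$$

*Then $\Pr(\mathcal A\cap G)\le1/J$ and $\Pr(\mathcal A^c)\ge(1-1/J)\Pr(G)$.*

**Proof** Let $\psi(x)=x+t\min(nx/10,1)$. Define $\Psi$ on $\mathcal A$ by applying $\psi$ to the entries of $U$ in $M$ and leaving the other entries unchanged. Since $V_t$ is excluded, $\Psi$ maps into the unit cube.

We claim that $\Psi$ is injective. Suppose that $\Psi(U)=\Psi(U')$, and let $D$ be the symmetric difference of the two optimal permutations. Since $\psi$ is injective, $U$ and $U'$ agree outside $D$. On $D$, their entries differ by at most $t$, while the entries of $f(C)$ and $f(C')$ differ by at least $1/(5n)$. Thus

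$$\frac{\sqrt{|D|}}{5n}\le\|f(C)-f(C')\|\le\frac{Lt\sqrt{|D|}}\phi.$$

This forces $D=\emptyset$, and hence $U=U'$.

The map $\Psi$ is piecewise affine, with Jacobian at least $1$. On $G$, at least $n/2$ matched entries are below $10/n$, so the Jacobian is at least $(1+nt/10)^{n/2}\ge J$. The image has volume at most $1$, which gives

$$\Pr(\mathcal A)+(J-1)\Pr(\mathcal A\cap G)\le1.$$

The first claim follows at once. The second follows on inserting $\Pr(\mathcal A\cap G)\ge\Pr(G)-\Pr(\mathcal A^c)$. ■

To apply the lemma, write (2) as

$$Ty=\Pi y+(P-\Pi)[y-\rho C]_++\Pi(pq^\top).$$

The map $P-\Pi$ is an isometry, so $Ty$ is $1$-Lipschitz in $\rho C$. It is also nonexpansive in $y$. By induction,

$$\gamma_k\text{ is a }(k+1)\text{-Lipschitz function of }\rho C.\tag{12}$$

The proposition is trivial if $n\phi/(5\lambda\rho)\le1$. Otherwise, let $k\ge0$ be the largest integer with $k+1<n\phi/(5\lambda\rho)$. Apply Lemma 13 with $f=\gamma_k$, $L=(k+1)\rho$ and $t=\lambda/n^2$. Outside $\mathcal A\cup V_t$ we have $N_\rho>k$, and hence $N_\rho+1\ge n\phi/(5\lambda\rho)$. This event has probability at least $(1-e^{-\lambda/40})\Pr(G)-\lambda/n$. ■

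## Appendix E. Smoothed bounds—Proofs of Theorem 2 and Corollaries 3 and 9

**Theorem 2 i).** By Proposition 6, $\mu\ge\delta/(n^2\phi)$ with probability at least $1-\delta$. Insert this and $E_0\le2/\sqrt n+\rho n$ into (3). The bound on $N_\rho$ follows because $n^2\le n^3\rho+n\phi/\rho$.

**Theorem 2 ii) and Corollary 3.** Use the two-cluster model, which satisfies the hypothesis of Proposition 7 when $\phi\ge16$.

If $\rho\ge\sqrt\phi/n$, then $n^3\rho$ is the larger of the two terms and is at least $n^2$. Proposition 7 gives $N_\rho\ge n^3\rho/96$ for large $n$.

Otherwise, $n\phi/\rho$ is the larger term and is at least $n^2$. Proposition 8 with $\lambda=40\log(2/\delta)$ then gives the claim for large $n$. The same argument for $C=U$, combined with part i), proves Corollary 3.

**Theorem 2 iii).** Put $\Lambda=\log(n\phi)\le2\sqrt n$ and $k=\lfloor n^2\sqrt{\phi/\Lambda}/400\rfloor$. For large $n$ we have $k\ge n^{3/2}$. If $N_\rho\le k$, Proposition 7 therefore forces $\rho\le\rho_1:=96k/n^3$.

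Choose a grid in $(0,\rho_1]$ with mesh at most $1/(30n^2k)$ and with $\lceil2880k^2/n\rceil\le n^3\phi$ points. By (12) and $\|C\|\le n$, moving $\rho$ to a nearest grid point changes $\gamma_k$ by at most $1/(15n)$. So if $N_\rho\le k$ for some $\rho$, then $\|\gamma_k-\gamma^\star\|_\infty\le2/(5n)$ at some grid point.

At every grid point, $\gamma_k$ is $L$-Lipschitz in $C$, with

$$L=2k\rho_1\le\frac{192\,n\phi}{400^2\Lambda}.$$

Lemma 13 thus applies with $t=160\Lambda/n^2$. A union bound gives

$$\Pr\Big(\inf_\rho N_\rho\le k\Big)\le n^3\phi\,e^{-4\Lambda}+\Pr(G^c)+nt=o(1).$$

**Theorem 2 iv).** Theorem 4 bounds $E_k$ itself, so part i) is unchanged.

For the more general schemes, $R$ is nonexpansive in $y$ and $2$-Lipschitz in $\rho C$. Hence (12) holds with $2k+1$ in place of $k+1$. Since $\|\gamma_k-\gamma^\star\|\le E_k$, Proposition 8 holds with $10$ in place of $5$.

For large stepsizes, use the notation of Appendix C. Apply (11) to a fixed point of (5), noting that $\langle s',\gamma^\star\rangle\ge7\rho/(8n)$. This shows that every fixed point is at distance at least $\rho n/4$ from $z'$.

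The point $y'=z'+\rho C$ satisfies $\|Ry'-y'\|=2\|g\|\le6/n^2$. By induction, $\|y_k-y'\|\le d_0+6k/n^2$. Thus $E_k\le1/(3n)$ requires $k\ge n^3\rho/32-n^{3/2}$. The proof of ii) now applies. ■

**Corollary 9.** With probability $1-o(1)$, all the noise vectors have norm $o(1)$. On this event, $\|C\|_\infty=O(1)$ and $|Y_j|\le2$ for all $j$.

For $j\ne j'$ we have $\Pr(|Y_j-Y_{j'}|\le r)\le(r/s)^d$. So with probability at least $1-\delta/2$, the targets are separated by $r=s(\delta/n^2)^{1/d}$. Condition on targets that are separated in this way and have norm at most $2$.

Write $X=(X_i)\in\mathbb R^{nd}$. The optimal permutation maximizes $\langle X,w\rangle$ over the vectors $w=(Y_{\pi(i)})_i$, which have a common norm of at most $2\sqrt n$. Let $v=v(X)$ be the maximizer, and consider the map $X\mapsto X'=X+\tau v$, where $\tau=\delta s/(8n\sqrt d)$.

At $X'$, the summed cost of the permutation corresponding to $w$ exceeds that of $v$ by

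$$2\langle X',v-w\rangle\ge\tau\|v-w\|^2.$$

The map is therefore an injective piecewise translation, and $\mu\ge\tau r^2$ on its image. Write $X=\mathbb EX+sZ$. The Gaussian measure of the image is

$$\mathbb E\exp\Big(-\frac{\tau\langle Z,v\rangle}s-\frac{\tau^2\|v\|^2}{2s^2}\Big)\ge1-\frac{2\tau n\sqrt d}s-\frac{2\tau^2n}{s^2}\ge1-\frac\delta2.$$

Hence $1/\mu=O(n^{1+4/d}\log^3n)$ with probability at least $1-\delta-o(1)$. Since $d\ge4$, the upper bound follows from (3).

For the lower bound, place the first $h+1$ sources and the first $h$ targets at one point, and all the other points at a second point at distance $1$ from it. With probability $1-o(1)$, the perturbed costs satisfy the hypothesis of Proposition 7, which gives $N_\rho=\Omega(n^2)$. ■
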